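# Thermalization by dark-state spin dynamics: an exponential speedup in a fully-connected Ising model and universality with hidden spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the purely dissipative dynamics of Fiorelli *et al.*, whose dark state is the coherent Gibbs state of a classical spin system and whose jump operators contain a free angle $\theta$. We ask how quickly it can thermalize from the worst classical configuration. No angle improves on the spectral gap of Glauber dynamics. Nevertheless, we prove a mixing time $O(\log N)$ for the fully-connected Ising model at a sufficiently low fixed temperature, in a window of fields and for small $\theta$. Every single-spin-flip Markov process with bounded rates and the same equilibrium needs time $e^{\Omega(N)}$. We then prove universality at every angle that is not a multiple of $\pi/4$. Suppose a polynomial-size quantum circuit prepares the coherent Gibbs state of an Ising model with polynomially bounded coefficients. After adding polynomially many hidden Ising spins, with pair couplings of polynomial strength, the dynamics reaches that state in polynomial time from every classical configuration. The converse also holds. Some of these engineered models cannot be sampled classically in polynomial time unless factoring products of two primes is easy.

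*Introduction —* Can quantum effects bring a classical spin system to equilibrium much faster than thermal noise does? Quantum walks give a quadratic gain in the spectral gap [1], and lifting a quantum Markov semigroup gives at most that much [2]. Quantum Gibbs samplers, whose stationary state is the mixed thermal state, obey bottleneck bounds like the classical ones [3].

Fiorelli, Rotondo, Marcuzzi, Garrahan and Lesanovsky [4], building on Ref. [5], proposed another route. They store the Gibbs weights in the amplitudes of a pure dark state, and rotate each jump operator by a unitary that leaves this state dark. In mean-field equations for the Ising and Hopfield models they found a shorter transient, but no better asymptotic rate. They asked what happens in harder landscapes. Related measurement-and-feedback schemes are now studied for preparing frustration-free ground states [6].

We show that this dynamics can cross an extensive free-energy barrier in logarithmic time. We also determine its power, up to polynomial overhead, when hidden spins are allowed: it equals that of arbitrary quantum circuits preparing coherent Gibbs states, the "q-sampling" task of Ref. [7].

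Dissipation is known to be universal when the jump operators, or a noncommuting Hamiltonian, are tailored to a circuit [8,9]. Here only a classical energy function can be chosen. The parent Hamiltonian is stoquastic and frustration free, a class whose gapped adiabatic evolution can be simulated classically [10]. Fujii's universal stoquastic scheme [11] needs adaptive measurements outside the classical basis. Our evolution is time independent and needs neither external measurements nor a prepared initial configuration.

*Dark-state dynamics and its classical point —* Configurations are $x\in\{0,1\}^N$. We absorb the temperature into the energy $E$ and write

$$\pi(x)\propto e^{-E(x)},\qquad |\Psi_E\rangle=\sum_x\sqrt{\pi(x)}\,|x\rangle .$$

An *Ising energy* has the form $E=\sum_i\mu_ix_i-\sum_{i<j}w_{ij}x_ix_j$, with biases $\mu_i$ and couplings $w_{ij}$. The local field $h_i=E|_{x_i=0}-E|_{x_i=1}$ is a diagonal operator on the spins other than $i$. With $\sigma(h)=1/(1+e^{-h})$, put

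$$|\chi(h)\rangle=\sqrt{\sigma(-h)}|0\rangle+\sqrt{\sigma(h)}|1\rangle,\qquad |\bar\chi(h)\rangle=\sqrt{\sigma(-h)}|1\rangle-\sqrt{\sigma(h)}|0\rangle .$$

The dynamics of Ref. [4] is $\dot\rho=\mathcal L\rho=\sum_i\mathcal D_i\rho$, where

$$\mathcal D_i\rho=L_i\rho L_i^\dagger-\tfrac12\{P_i,\rho\},\qquad L_i=|r\rangle\langle\bar\chi(h_i)|_i,\qquad P_i=L_i^\dagger L_i, \tag{1}$$

and $|r\rangle=\cos\theta|1\rangle-e^{-i\phi}\sin\theta|0\rangle$ is the same on all sites. We write

$$H=\sum_iP_i,\qquad p=\cos^2\theta,\qquad q=\sin^2\theta,\qquad f=p-q=\cos2\theta .$$

Every $L_i$ annihilates $\Psi_E$, so the fidelity $\langle\Psi_E|\rho|\Psi_E\rangle$ never decreases. As for a Markov chain, we take the worst initial configuration:

$$t_{\rm mix}(\epsilon)=\inf\{t:\ \langle\Psi_E|e^{t\mathcal L}(|x\rangle\langle x|)|\Psi_E\rangle\ge1-\epsilon\ \text{ for all }x\}. \tag{2}$$

After this time the measured configuration is within $\sqrt\epsilon$ of $\pi$ in total variation.

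Two elementary facts, implicit in Refs. [4,5], frame the problem. First, $\{P_i,x_i\}=P_i+x_i-\sigma(h_i)$ and $L_i^\dagger x_iL_i=pP_i$. Hence every diagonal observable $F$ obeys

$$\mathcal L^\dagger F=\tfrac12\sum_i\big(F|_{x_i=1}-F|_{x_i=0}\big)\big(\sigma(h_i)-x_i+fP_i\big). \tag{3}$$

At $f=0$, for example at $\theta=\pi/4$, this is exactly Glauber dynamics with update rate $1/2$.

Second, $\mathcal L(|\varphi\rangle\langle\Psi_E|)=-\frac12H|\varphi\rangle\langle\Psi_E|$, and $-H/2$ is similar to the Glauber generator. Every Glauber eigenvalue is therefore an eigenvalue of $\mathcal L$ at every angle. An exponential speedup requires the initial state to avoid the slow modes. In the quantum Mpemba effect this is arranged for a specially rotated state [12]. Below it happens for all classical configurations at once.

*Fully-connected Ising model —* Let $|x|=\sum_ix_i$ and

$$E(x)=|x|\log(\alpha J)-\frac JN\binom{|x|}{2}. \tag{4}$$

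This is the ferromagnet of Ref. [4] at inverse temperature $J/4$, with a longitudinal field added. For $\alpha>e$ and large $J$, the phase with few ones is metastable.

**Theorem 1.** *Fix $e<\alpha<4$ and a sufficiently large $J$. There are $\theta_0,c>0$ with the following properties as $N\to\infty$.*

*(a) For $|\theta|\le\theta_0$, every $\phi$ and every fixed $\epsilon>0$, $t_{\rm mix}(\epsilon)\le2\log N+O(1)$.*

*(b) Any Markov process that has stationary law $\pi$ and flips single spins at rates at most one has mixing time at least $e^{cN}$. This includes the case $\theta=\pi/4$.*

A classical configuration lacks the coherence of the metastable dark state. While that coherence builds up, the term $fP_i$ in Eq. (3) pushes the magnetization. A conserved quantity of the low-temperature equations shows that the push always clears the barrier when $\alpha<4$.

*Universality with hidden spins —* Theorem 1 compares local processes on a model that other classical algorithms sample easily. The next theorem allows a comparison with all algorithms. Circuits consist of Hadamard, NOT, CNOT and Toffoli gates acting on $|0\cdots0\rangle$. For real target states this costs only polynomial overhead [13].

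**Theorem 2.** *Fix $f_*<1$. Let $E_0$ be an Ising energy on $n$ visible spins, with rational coefficients and all $|h_i|\le\Lambda$. Suppose a circuit of $G$ gates outputs, on $n$ of its qubits, a state of fidelity at least $1-\delta$ with $\Psi_{E_0}$. Given $\epsilon,\kappa>0$, one can efficiently construct an Ising energy $E$ on the visible spins and additional hidden spins such that:*

*(i) The number of spins and the magnitudes of all coefficients are at most ${\rm poly}(n,G,\Lambda,1/\epsilon,1/\kappa)$.*

*(ii) $|\langle\Psi_E|\Psi_{E_0}\otimes\Omega\rangle|^2\ge1-\epsilon$ for a product state $\Omega$ of the hidden spins.*

*(iii) For all $\phi$ and all $\theta$ with $\kappa\le|\cos2\theta|\le f_*$,*

$$t_{\rm mix}(\delta+\epsilon)\le{\rm poly}(n,G,\Lambda,1/\epsilon,1/\kappa).$$

*The polynomials depend only on $f_*$. Conversely, if an Ising energy satisfies (i) and (ii) and has polynomial $t_{\rm mix}(\epsilon)$ at some angle, then a polynomial-size circuit prepares $\Psi_{E_0}$ with infidelity $O(\epsilon)$.*

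One energy function serves all the angles in (iii). The dynamics of classical observables is thus exactly classical at $\theta=\pi/4$, while an inverse-polynomial detuning makes it universal.

The proof has three ingredients.

1. Deep minima of a classical energy store qubits, because the dynamics (1) barely dephases them. Slow changes of the biases perform reversible logic coherently.
2. A sudden removal of a barrier converts the relative sign of two minima into a population difference of size at least a constant times $|f|$. This provides a measurement outside the classical basis.
3. Free spins start outside their dark state in every classical configuration. As they relax they emit a magnetization pulse, which resets a clock made of Ising spins. The clock then changes the biases autonomously.

*Application to factoring —* Theorem 2 and Shor's algorithm [14] give the following.

**Corollary.** *Fix $\theta\notin\frac\pi4\mathbb Z$. From a $\lambda$-bit product of two primes, with $\lambda$ large, one can construct in polynomial time an Ising energy with polynomially bounded size and coefficients such that $t_{\rm mix}(1/10)\le{\rm poly}(\lambda)$, while Glauber dynamics has mixing time $e^{\Omega(\lambda)}$. No classical polynomial-time algorithm samples these Gibbs distributions within total variation $1/4$, unless such integers can be factored in randomized polynomial time.*

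*Conclusions —* The unitary freedom of Ref. [4] cannot enlarge the spectral gap, but it can reduce the mixing time from classical configurations exponentially. With hidden spins it matches every quantum circuit for coherent Gibbs states. Our hidden network is built from the circuit, has strong couplings and is not geometrically local. We do not prove a speedup for unmodified Hopfield or Sherrington–Kirkpatrick energies, or robustness to external noise. Universality with bounded local fields remains open.

---

# Supplemental material

## I. Elementary estimates

Direct differentiation gives

$$\|\partial_h\chi\|=\|\partial_h\bar\chi\|=\tfrac12\sqrt{\sigma(h)\sigma(-h)}\le\tfrac12e^{-|h|/2}. \tag{S1}$$

Thus $L_i$ is within $e^{-|h_i|/2}$ of its *limiting operator*, which is $-|r\rangle\langle0|$ for a positive field and $|r\rangle\langle1|$ for a negative one. On populations, these act as a flip $0\to1$ at rate $p$ and a flip $1\to0$ at rate $q$, respectively.

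All our jump operators have norm at most one. Changing one by $\zeta$ therefore changes the generator by at most $4\zeta$ in diamond norm. We use Duhamel's formula and the gentle measurement bound for a projector $\Pi$:

$$\|(e^{t\mathcal L}-e^{t\mathcal L'})\rho\|_1\le\int_0^t\|(\mathcal L-\mathcal L')e^{s\mathcal L'}\rho\|_1\,ds,\qquad \|\rho-\Pi\rho\Pi\|_1\le2\sqrt{1-{\rm tr}\,\Pi\rho}. \tag{S2}$$

We write $X,Y$ for Pauli matrices and $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$.

## II. Fully-connected Ising model: proof of Theorem 1

### A. Mean-field limit

We adapt the Grönwall method of Ref. [15]. In this subsection constants may depend on $J$. Let $\hat v_1,\hat v_2,\hat v_3$ be the site averages of $x_i$, $X_i/2$, $Y_i/2$.

For a one-spin operator $O_i$ and $j\neq i$, expanding $L_j$ in $Jx_i/N$ gives

$$\mathcal D_j^\dagger O_i=\tfrac12\big(L_j^\dagger[O_i,L_j]+[L_j^\dagger,O_i]L_j\big)=\frac J{2N}[O_i,x_i]\big(|\bar\chi\rangle\langle\bar\chi'|-|\bar\chi'\rangle\langle\bar\chi|\big)_j+O(N^{-2}).$$

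The last bracket is real and antisymmetric, hence a multiple of $Y_j$. It follows that $\mathcal L^\dagger\hat v=V(\hat v)+O(1/N)$. Here $V$ is polynomial in $v_2,v_3$, with coefficients smooth in $v_1,\theta,\phi$, and operator ordering matters only at order $1/N$.

The term $j=i$ contributes the Bloch equation of one spin in the field $h=Jv_1-\log\alpha J$. The other terms rotate $(v_2,v_3)$ at a speed proportional to $v_3$. Both parts preserve the Bloch ball.

Let $\dot v=V(v)$ with $v(0)=(|x|/N,0,0)$. Put $A_k=\hat v_k-v_k(t)$ and $\mathcal E=\sum_k\langle A_k^2\rangle$. We have

$$\mathcal L^\dagger(A_k^2)=\{A_k,\mathcal L^\dagger A_k\}+\sum_j[L_j,A_k]^\dagger[L_j,A_k],\qquad \|[L_j,A_k]\|=O(1/N).$$

By telescoping, $V_k(\hat v)-V_k(v)=\sum_lB_{kl}A_l$ with bounded operators $B_{kl}$. Cauchy–Schwarz then gives $\dot{\mathcal E}\le C\mathcal E+C/N$. Since $\mathcal E(0)=O(1/N)$, we have $\mathcal E(t)=O(1/N)$ at each fixed time, uniformly in $x$.

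### B. Escape from the metastable phase

At $\theta=0$ the plane $v_3=0$ is invariant. With $\sigma=\sigma(h)$ and $s=\sqrt{\sigma(1-\sigma)}$, the equations on it are

$$\dot v_1=\sigma(1-v_1)-sv_2,\qquad \dot v_2=(s-v_2)/2 .$$

Set $u=Jv_1$, $y=\sqrt J\,v_2$ and $W=e^{u/2}/\sqrt\alpha$. As $J\to\infty$, the vector field converges on compact sets to

$$\dot u=W(W-y),\qquad \dot y=(W-y)/2 .$$

This system conserves $y+1/W$, whose initial value is at most $\sqrt\alpha$. Therefore

$$W-y\ \ge\ W+1/W-\sqrt\alpha\ \ge\ 2-\sqrt\alpha\ >0 .$$

Since $W\ge1/2$, every solution with $u(0)\in[0,3]$ reaches $u=4$ by time $8/(2-\sqrt\alpha)$. It stays in a fixed compact set until then. For large $J$, the original solution consequently reaches $u=3$ by that time.

From there the classical drift suffices. Since $P_i\ge0$, Eq. (3) gives $\dot v_1\ge(\sigma-v_1)/2$. This is positive when $e^u(1-v_1)>\alpha u$, which holds on $3/J\le v_1\le0.95$ for large $J$.

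Hence there is a time $t_0$ with $v_1(t_0)\ge0.9$ for every $v_1(0)\in[0,1]$. By continuity and compactness, $v_1(t_0)\ge0.85$ for all sufficiently small $\theta$ and all $\phi$. Chebyshev's inequality and (S2) show that the state at time $t_0$ is within $O(N^{-1/2})$ of a state supported on $|x|\ge0.8N$.

### C. Convergence in the stable phase

Replace $h_i$ by $\tilde h_i=\max(h_i,J/4)$. These fields depend only on $|x|-x_i$, so they derive from an energy $\tilde E$. Tildes refer to this energy, and $C$ is now an absolute constant.

For large $J$ and small $\theta$,

$$\tilde{\mathcal D}_i^\dagger\tilde P_i=-|\langle\chi(\tilde h_i)|r\rangle|^2\tilde P_i\le-\tfrac34\tilde P_i .$$

For $j\ne i$, fix all other spins and put $\zeta=Je^{-J/8}/N$. By (S1), $\tilde L_i$ and $\tilde L_j$ are within $\zeta$ of operators acting on $i$ alone and on $j$ alone. Thus $\|\tilde{\mathcal D}_j^\dagger\tilde P_i\|\le C\zeta$, and the eigenvalues of $\tilde P_i+\tilde P_j$ are within $C\zeta$ of $0,1,1,2$.

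The kernel of $\tilde P_i+\tilde P_j$ is the conditional coherent Gibbs vector of the two spins. The Hermitian operator $\tilde{\mathcal D}_j^\dagger\tilde P_i$ also annihilates this vector, so $\tilde{\mathcal D}_j^\dagger\tilde P_i\le 2C\zeta(\tilde P_i+\tilde P_j)$. Summing, for large $J$,

$$\tilde{\mathcal L}^\dagger\tilde H\le-\tilde H/2 .$$

Also $\tilde{\mathcal L}^\dagger\tilde H=\sum_j\tilde L_j^\dagger\tilde H\tilde L_j-\tilde H^2\ge-\tilde H^2$. Hence $\tilde H$ has gap at least $1/2$ above its unique zero mode $\Psi_{\tilde E}$. From any state, the infidelity under $\tilde{\mathcal L}$ is therefore at most $2Ne^{-t/2}$.

It remains to remove the modification. Take $F=2^{N-|x|}$. It is decreasing in each spin and $f\ge0$, so Eq. (3) gives

$$\tilde{\mathcal L}^\dagger F\le F\left[\tfrac12Ne^{-J/4}-\tfrac18(N-|x|)\right]\le N2^{N/10}.$$

Starting from a state supported on $|x|\ge0.8N$, the probability of $|x|<0.6N$ at time $t$ is thus at most $(1+Nt)2^{-N/5}$. The two generators agree on states supported on $|x|\ge0.6N$. By (S2), the two evolutions differ by $e^{-\Omega(N)}$ for $t\le N$.

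Finally, $\pi$ and $\tilde\pi$ are proportional on $|x|\ge0.6N$. Comparison with the all-ones configuration bounds their remaining masses by $2^Ne^{-(0.32J-\log\alpha J)N+J/2}$ and $2^Ne^{-JN/10}$. So $\|\Psi_E-\Psi_{\tilde E}\|\to0$. For large $N$ we obtain $t_{\rm mix}(\epsilon)\le t_0+2\log(4N/\epsilon)$, proving (a).

### D. Classical lower bound

This is the usual bottleneck argument [16]. Let $\pi_k=\pi(|x|=k)$ and $u=Jk/N$. Then $\pi_{k+1}/\pi_k\le e^u/(\alpha u)$. Since $\alpha>e$, this ratio is at most a constant below one near $u=1$.

The set $S=\{|x|\le N/J\}$ therefore has a top layer of relative weight at most $e^{-2cN}$, for some $c>0$. Also $\pi(S)=o(1)$. A process started from $\pi(\cdot|S)$ has law at most $\pi/\pi(S)$ at all times. It leaves $S$ by time $t$ with probability at most $Nte^{-2cN}$, which is $o(1)$ at $t=e^{cN}$. This proves (b). ∎

## III. Running a circuit by changing the biases

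In Secs. III and IV, $K$ is a large integer with $K\ge n,G,2\Lambda,1/\kappa$. Thus $|f|\ge1/K$ and $p,q\ge p_*:=(1-f_*)/2$. Constants depend only on $f_*$.

All numbers of spins, coefficients and times will be $K^{O(1)}$. A quantity is *negligible* if it is at most $K^{O(1)}e^{-cK}$. By (S2), negligible changes of the jump operators have a negligible effect. We will obtain total error $O(1/K)$, which suffices for Theorem 2.

Fix the couplings of a register of spins. A *tick* with biases $\mu$ is the channel $\mathcal R=\int_0^\infty pe^{-p\tau}e^{\tau\mathcal L}d\tau$. We use three terms:

- Spin $i$ is *held* in a configuration if $(2x_i-1)h_i\ge K/2$.
- A configuration is *stable* if all its spins are held.
- Spin $i$ is *pinned* if $h_i\le-K$ in every configuration.

By (S1), $L_i$ is negligible on the span of the configurations where $i$ is held. A pinned spin is erased to $0$ by $K$ ticks, with error $p^K$ plus a negligible term.

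**Proposition.** *There is a register containing the visible spins, with fixed couplings and bias vectors $\mu^{(1)},\dots,\mu^{(T+1)}$ independent of the angles, such that $T=K^{O(1)}$ and:*

*(a) The first $T$ ticks take any state to fidelity at least $1-\delta-O(1/K)$ with $\Psi_{E_0}\otimes|0\cdots0\rangle$.*

*(b) Under $\mu^{(T+1)}$ every hidden spin is pinned, and the energy equals $E_0$ when these spins vanish.*

### A. Sweeps

The following lemma is a form of adiabatic transport of dark states [17] that needs no spectral gap. It is similar in spirit to action bounds for annealed sampling [18].

**Lemma.** *Let the biases depend on $s\in[0,1]$, with $\mu_i(s)$ affine of slope at most $A$ in modulus. Consider unit vectors*

$$\psi(s)=\sum_\xi|\xi\rangle\otimes|\chi(h_i(\xi,s))\rangle_i\otimes|c_\xi\rangle,$$

*where $\xi$ runs over configurations of the other spins and the $c_\xi$ are fixed vectors of a reference system. Suppose $\|H(s)\psi(s)\|\le\zeta$ for all $s$. Then ticks at $s=0,1/S,\dots,1$ take $\psi(0)$ to a state $\rho$ with*

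$$\langle\psi(1)|\rho|\psi(1)\rangle^{1/2}\ge1-A/\sqrt S-A^2/S-(S+1)\zeta/p .$$

*Proof.* A subscript $k$ refers to $s=k/S$. Set $\varphi_{-1}=\psi_0$ and $\varphi_k=(1+H_k/2p)^{-1}\varphi_{k-1}$. This resolvent is the average over one tick of the no-jump propagator $e^{-\tau H_k/2}$. Dropping trajectories with jumps and using $\mathbb E|v\rangle\langle v|\ge|\mathbb Ev\rangle\langle\mathbb Ev|$, we get $\rho\ge|\varphi_S\rangle\langle\varphi_S|$.

Since $\|\varphi_{k-1}\|^2\ge\|\varphi_k\|^2+\langle\varphi_k|H_k|\varphi_k\rangle/p$, we have $\sum_k\|P_{i,k}\varphi_k\|^2\le1$. The hypothesis gives $|\langle\psi_k|\varphi_k-\varphi_{k-1}\rangle|\le\zeta/2p$.

Because $\chi'\propto\bar\chi$, we have $P_i\psi'=\psi'$. Also $\|\psi'\|\le A$ and $\|\psi''\|\le A^2$. Hence

$$|\langle\psi_{k+1}-\psi_k|\varphi_k\rangle|\le(A/S)\|P_{i,k}\varphi_k\|+A^2/S^2 .$$

Telescope $\langle\psi_k|\varphi_k\rangle$ and apply Cauchy–Schwarz. ∎

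We call this sequence of ticks a *sweep* of spin $i$. We will use $K^{O(1)}$ sweeps, a number independent of $S$, each with $A=O(K)$ and negligible $\zeta$. Choose $S=K^{O(1)}$ so large that their total error in trace norm is $O(K^{-2})$.

Here is the main use of the lemma. Let $\mu,\mu'$ differ only at $i$. Suppose each configuration $x$ in some set is stable for $\mu$, and has a partner $x'$ that is stable for $\mu'$ and differs from $x$ at most at $i$. Then a sweep implements the isometry $|x\rangle\mapsto|x'\rangle$.

To check the hypothesis, note that $h_j$ does not depend on $\mu_i$ for $j\neq i$. If $x'\ne x$, spin $j$ is held for both values of $x_i$. If $x'=x$, spin $i$ is held throughout, so $\chi(h_i)$ is negligibly far from $|x_i\rangle$. Thus $P_j\psi(s)$ is negligible, while $P_i\psi(s)=0$. We call such a sweep a *move*. Its reverse is also a move.

### B. Reversible logic

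A *cell* is a pair of spins $a,b$ with coupling $10K$ and resting biases $5K$. Its stable states $00$ and $11$ encode a qubit.

The visible spins are the $a$-spins of $n$ *output cells*. We add $E_0$ to their energy at all times. This changes fields by at most $\Lambda\le K/2$, so it suffices to check stability with margin $K$ in its absence.

We implement $|0\rangle\mapsto|y\rangle$ on a target cell $(a,b)$, where $y={\rm NAND}(a',a'')$ and $a',a''$ belong to other cells. The two inputs may coincide. Each use of this gate or its inverse has a private *relay* spin $z$, with energy $2Kz(a'+a''-a)+\mu_zz$. At its resting bias $3K$ the relay is pinned, and at $z=0$ it exerts no field. The fields are

$$h_z=2K(a-a'-a'')-\mu_z,\qquad h_a=K(10b+2z)-\mu_a,\qquad h_b=10Ka-\mu_b .$$

For every input, each row below is stable with margin $K$.

| $(\mu_z,\mu_a,\mu_b)/K$ | $(z,a,b)$ |
|---|---|
| $(3,5,5)$ | $(0,0,0)$ |
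| $(-3,5,5)$ | $(y,0,0)$ |
| $(-3,5,11)$ | $(y,0,0)$ |
| $(-3,1,11)$ | $(y,y,0)$ |
| $(-3,1,5)$ | $(y,y,y)$ |
| $(-3,5,5)$ | $(y,y,y)$ |
| $(3,5,5)$ | $(0,y,y)$ |

The inputs keep margin $K$ because their resting fields are $\pm5K$ and the relay contributes at most $4K$. Consecutive rows differ by a move. Six moves therefore implement the gate coherently, and reversing them implements its inverse.

Following Bennett [19], we compute a Boolean function $F$ gate by gate and then uncompute the intermediate values. This gives $|x,0\rangle\leftrightarrow|x,F(x)\rangle$. When $F$ and $F^{-1}$ have polynomial-size circuits, we obtain $|x,0\rangle\mapsto|0,F(x)\rangle$. In particular, we have NOT, CNOT and Toffoli gates on encoded qubits.

### C. Creating and releasing superpositions

Give a cell the biases $\mu_b$ and $\mu_a=g(\mu_b)$, where

$$g(\mu)=\log\frac{1+e^{10K-\mu}}{1+e^{-\mu}} .$$

Summing its Boltzmann weight over $b$ then gives a factor independent of $a$. Note that $g(5K)=5K$ and that $g(11K)$ is negligible. Rounding $g$ to multiples of $2^{-K}$ has a negligible effect.

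With the relays at $0$, the two jump operators of a non-output cell annihilate

$$2^{-1/2}\sum_a|a\rangle\,|\chi(10Ka-\mu_b)\rangle . \tag{S3}$$

Likewise, if $\pi_0$ is the Gibbs law of $E_0$, the $2n$ jump operators of the output cells annihilate

$$\sum_y\sqrt{\pi_0(y)}\,|y\rangle\otimes\bigotimes_{v=1}^n|\chi(10Ky_v-\mu_{b_v})\rangle . \tag{S4}$$

Both are paths to which the lemma applies, with $i$ a $b$-spin. All remaining spins stay held, because the relays are pinned.

To prepare an encoded $|+\rangle$ from $00$, first move $\mu_b$ to $11K$, which pins $b$. Next sweep $\mu_a$ to $g(11K)$ along the path $|\chi(-\mu_a)\rangle|0\rangle$. Finally follow (S3) from $\mu_b=11K$ back to $5K$.

To *release* the output cells, follow (S4), raising each $\mu_{b_v}$ in turn from $5K$ to $11K$. This takes the encoded $\Psi_{E_0}$ to $\Psi_{E_0}\otimes|0\cdots0\rangle$. No gap estimate for $E_0$ is needed.

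### D. Measurement outside the classical basis

Give a non-output cell the biases $\mu_a=0$ and $\mu_b=10K$. Its fields are $h_a=10Kb$ and $h_b=10K(a-1)$. Use limiting operators wherever a field is nonzero.

The span of $00,10,11$ is then invariant. On it, $P_a$ and $P_b$ project onto $(|10\rangle-|00\rangle)/\sqrt2$ and $(|11\rangle-|10\rangle)/\sqrt2$. Write $\mathcal L_*$ for the restricted generator and $\mathcal R_*=(1-\mathcal L_*/p)^{-1}$ for its tick.

*Probe $k$* consists of $k$ such ticks followed by $K$ ticks at rest. At rest, $10$ decays to $11$ at rate $p$ and to $00$ at rate $q$. Up to negligible error, the probe is therefore a channel on the encoded qubit. Its probability of output $1$ is ${\rm tr}(O\mathcal R_*^k\rho)$, where $O=pa+qb$.

By Eq. (3), $\mathcal L_*^\dagger O$ is a diagonal operator plus $\frac f2(pP_a+qP_b)$. In a second application of $\mathcal L_*^\dagger$, the jump terms are multiples of $P_a$ and $P_b$, which do not connect $00$ to $11$. Only the anticommutator contributes:

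$$\langle00|(\mathcal L_*^\dagger)^2O|11\rangle=-\frac f4(p+q)\langle00|P_aP_b|11\rangle=-\frac f{16}.$$

The encoded states $|+\rangle\langle+|$ and $|-\rangle\langle-|$ differ by $\Delta=|00\rangle\langle11|+|11\rangle\langle00|$. Thus ${\rm tr}(O\mathcal L_*^2\Delta)=-f/8$.

The map $\mathcal R_*$ acts on a nine-dimensional space, and both it and its inverse have bounded norm. By Cayley–Hamilton, $\mathcal L_*^2=p^2(1-\mathcal R_*^{-1})^2$ is a polynomial in $\mathcal R_*$ of degree at most 16 with bounded coefficients. Hence

$$\max_{0\le k\le16}|{\rm tr}(O\mathcal R_*^k\Delta)|\ge c|f|\ge c/K . \tag{S5}$$

To measure $X$ on a data qubit, prepare $17K^4$ ancillas in $|+\rangle$ and apply a CNOT from each onto the data. If the data is $|\pm\rangle$, every ancilla becomes $|\pm\rangle$. For each $k\le16$, apply probe $k$ to $K^4$ of these ancillas and to $K^4$ fresh copies of $|+\rangle$. Compute a flag recording whether, for some $k$, the two counts of ones differ by more than $K^{5/2}$.

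By (S5) and Hoeffding's inequality, the flag identifies either sign with negligible error. By Cauchy–Schwarz, the matrix elements of this two-outcome measurement between the two ancilla states are also negligible. Once the probed cells are set aside, we have a projective $X$ measurement with a recorded outcome. The procedure does not depend on the angles.

### E. Proof of the proposition

To obtain $|-\rangle$, measure $X$ on $K$ qubits in $|0\rangle$ and use the flags to swap a qubit with outcome $-$ into a designated cell. This fails with probability $2^{-K}$. A Toffoli gate with target $|-\rangle$ implements a controlled-$Z$ gate.

A Hadamard gate follows by one-bit teleportation [20]. Append $|+\rangle$, apply controlled-$Z$, measure $X$ on the original qubit, and apply a CNOT from the flag onto the new qubit.

The full program is:

1. Pin and erase every spin, then set all biases to rest.
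2. Run the circuit on non-output cells and move its output into the output cells.
3. Pin and erase all other cells. The relays are pinned at $0$, so the reduced state of the output cells changes negligibly.
4. Release the output cells.

Errors add in trace norm, and fidelity is monotone under channels. This gives (a). For $\mu^{(T+1)}$, keep the last biases and drop the negligible term $g(11K)$. This gives (b). ∎

## IV. A time-independent energy: proof of Theorem 2

### A. Clock, detectors and battery

Dissipative timers with tailored jump operators appear in Ref. [9]. Ours must come from an Ising energy and must work from every configuration.

We add clock spins $c_1,\dots,c_D$, where $D=R+T+1$ and $R=K^5$. We also add two detectors $d_\pm$ and $M$ battery spins with magnetization $\hat m=M^{-1}\sum_j(2x_j-1)$.

Write $j\prec k$ if $j=k-1\ge1$, or if $k=R+1$ and $1\le j\le R$. Put $\mu^{(0)}=0$ and

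$$B=K+\Big\lceil\max_k\|\mu^{(k)}-\mu^{(k-1)}\|_1\Big\rceil,\qquad W_k=2B+\sum_{l\succ k}W_l .$$

Solving the recursion downward gives $W_k\le2BD^2$. Choose

$$\ell=\Big\lceil\frac2{p_*}\log(DK^2)\Big\rceil,\qquad \nu=\frac{8^{-\ell}}{50K},\qquad \Gamma=\frac{K+2BD^3}{\nu},\qquad M=\Gamma^3 .$$

Since $\ell=O(\log K)$, the numbers $1/\nu$, $\Gamma$ and $M$ are $K^{O(1)}$. With $x$ denoting the register, define

$$\begin{aligned}E={}&-\sum_{i<j}w_{ij}x_ix_j+\sum_{k=1}^{T+1}c_{R+k}\,(\mu^{(k)}-\mu^{(k-1)})\cdot x\\&+\sum_{k=1}^Dc_k\Big[W_k\Big(d_++d_-+\sum_{j\prec k}(1-c_j)\Big)-B\Big]+\Gamma\sum_\pm d_\pm(2\nu\mp\hat m).\end{aligned}$$

This is an Ising energy satisfying (i). Its fields have three properties.

**(P1)** If exactly the first $R+k$ clock spins equal $1$, the register has biases $\mu^{(k)}$.

**(P2)** The field on $c_k$ is at least $K$ if $d_+=d_-=0$ and $c_j=1$ for all $j\prec k$. Otherwise it is at most $-K$. Indeed, later clock spins contribute between $0$ and $W_k-2B$, and the register contributes at most $B-K$ in modulus.

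**(P3)** The field on $d_\pm$ is at least $K$ if $\pm\hat m\ge3\nu$. It is at most $-K$ if $|\hat m|\le\nu$.

Let $\Omega$ have all hidden register spins and detectors in $|0\rangle$, all clock spins in $|1\rangle$, and all battery spins in $|+\rangle$.

### B. Stationary state

Fix the register and clock, and sum over the battery. Turning a detector on cannot lower the clock energy. Relative to both detectors off, each other sector thus has weight at most

$$e^{-2\Gamma\nu}\cosh^M(\Gamma/M)\le e^{1-2K}.$$

So both detectors vanish with all but negligible probability. By (P2) and a union bound, all clock spins then equal $1$, and the hidden register spins, being pinned, vanish.

Conditioned on this event, $\pi$ is exactly $\pi_0$ times the uniform law of the battery. The squared overlap of $\Psi_E$ with $\Psi_{E_0}\otimes\Omega$ equals the probability of the event. This proves (ii), with negligible error.

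### C. The battery pulse

For a spin in zero field, $P=|-\rangle\langle-|$ and $\mathcal D^\dagger P=-\gamma P$, where

$$1\ge\gamma=|\langle+|r\rangle|^2\ge\tfrac12\big(1-\sqrt{1-f^2}\big)\ge1/(4K^2).$$

Both classical states have $\langle P\rangle=1/2$. By Eq. (3), a free battery started in any classical configuration has mean magnetization

$$m(t)=e^{-t/2}\Big[m(0)+\frac f2\int_0^te^{(1/2-\gamma)s}ds\Big].$$

The bracket is monotone, and it changes by at least $e^{-(\ell+1)/2}/2K$ on $[\ell,\ell+1]$. On one of $[0,\ell]$ and $[\ell+1,2\ell+1]$ it therefore has constant sign and at least half this modulus. On that *pulse interval*,

$$|m(t)|\ge e^{-3\ell/2-1}/(4K)\ge4\nu .$$

Also $|m(t)|\le(1+t)e^{-t/4K^2}\le\nu/2$ for $t\ge K^3$.

We now compare with the true dynamics. Let $O$ act on two battery spins. Their jump operators differ from the free ones by $O(\Gamma/M)$. The two detector jump operators are within $O(\Gamma/M)$ of operators acting trivially on these spins. All other jump operators and their adjoints commute with $O$.

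Free evolution preserves the support of $O$. Duhamel's formula thus shows that two-spin marginals at time $t$ differ from the free ones by $O(\Gamma t/M)$. For $t\le t_1:=2K^3$, this gives $\langle(\hat m-m(t))^2\rangle=O(\Gamma K^3/M)$, and hence

$$\Pr\big(|\hat m-m(t)|>\nu/2\big)=O\big(K^3/(\Gamma\nu)^2\big)=O(D^{-5}). \tag{S6}$$

The same bound holds at all later times if the battery evolves freely after $t_1$, since free evolution contracts distances between two-spin marginals.

### D. Resetting the clock

Let $d$ be the detector matching the sign of the pulse. During the pulse, (P2), (P3) and (S6) give

$$\frac d{dt}\langle1-d\rangle\le-p\langle1-d\rangle+O(D^{-5}),\qquad \frac d{dt}\langle c_k\rangle\le-q\langle c_k\rangle+\langle1-d\rangle+O(D^{-5}).$$

By the choice of $\ell$, we have $\langle1-d\rangle=O(D^{-1}K^{-2})$ throughout the second half of the pulse. At its end, $\sum_k\langle c_k\rangle=O(K^{-2})$.

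The detectors may switch again as the pulse fades. The first $R$ clock spins absorb this uncertainty. Define

$$F=\min\big(1,\ R^{-1}\max\{k:c_k=1\}\big),\qquad\max\emptyset=0 .$$

With limiting operators, a spin $c_k$ with $k>1$ can rise only if $c_{k-1}=1$, whatever the detectors do. Thus $\mathcal L^\dagger F\le1/R$ up to a negligible term, and

$$\langle F\rangle_{t_1}\le O(K^{-2})+t_1/R=O(K^{-2}).$$

On $[K^3,t_1]$ we also have $\frac d{dt}\langle d_\pm\rangle\le-q\langle d_\pm\rangle+O(D^{-5})$.

Let $\Pi$ project onto $d_+=d_-=0$ and $c_k=0$ for all $k\ge R$. By (S2), we may replace the state at $t_1$ by $\rho'=\Pi\rho_{t_1}\Pi$, with error $O(1/K)$.

### E. The autonomous run

Define $\mathcal L^0$ by giving the clock spins their limiting operators and the detectors the operator $|r\rangle\langle1|$. Evolve $\rho'$ under $\mathcal L^0$ for time $KD$, and call the evolving state $\rho^0$. The detectors stay at $0$, and the battery evolves freely.

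Since $\Pi$ does not act on the battery, the battery marginal of $\rho'$ is bounded above by that of $\rho_{t_1}$. Thus (S6) and (P3) give ${\rm tr}(P_{d_\pm}\rho^0)=O(D^{-5})$. It follows that $\|\mathcal D_{d_\pm}\rho^0\|_1=O(D^{-5/2})$. The modified detector dissipators annihilate $\rho^0$, and the clock modification is negligible. By (S2), replacing $\mathcal L$ with $\mathcal L^0$ costs $O(KD^{-3/2})=O(1/K)$.

Under $\mathcal L^0$, observables that are block diagonal in the clock configuration remain so. For these observables the clock is a classical Markov chain, with rates $p$ and $q$ in the directions prescribed by (P2). The register evolves with the biases set by the current clock configuration.

In this chain, $c_1,\dots,c_R$ successively become $1$ permanently. Spin $c_{R+1}$ cannot rise until all of them equal $1$. The remaining clock spins then rise in order, with independent exponential waiting times of rate $p$.

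By (P1), the register undergoes precisely the $T$ ticks of the proposition, starting from some state independent of their durations. The expected completion time is at most $D/p$, so the run is unfinished at time $KD$ with probability $O(1/K)$. After completion, the register's jump operators annihilate its target up to negligible error. The fidelity therefore decreases only negligibly.

Meanwhile, the battery reaches $|+\rangle^{\otimes M}$ with infidelity at most $Me^{-\gamma KD}$, which is negligible. A union bound over the commuting target projectors gives fidelity at least $1-\delta-O(1/K)$ with $\Psi_{E_0}\otimes\Omega$. With Sec. IV B, this proves

$$t_{\rm mix}\big(\delta+O(1/K)\big)\le2K^3+KD .$$

Taking $K$ also larger than a suitable constant times $1/\epsilon$ gives (iii).

### F. The converse

The channel with Kraus operators $\sqrt\tau L_i$ and $\sqrt{1-\tau P_i}$ equals $e^{\tau\mathcal D_i}+O(\tau^2)$ in diamond norm. To implement it, compute $h_i$ reversibly, apply the corresponding unitary to spin $i$ and one ancilla, and uncompute $h_i$.

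Cycling through the spins simulates time $t$ with error $O(N^2t\tau)$. Simulating up to $t_{\rm mix}(\epsilon)$ and discarding the hidden spins gives the required polynomial-size circuit. ∎

## V. Proof of the corollary

Let $A$ be the integer. Take a NAND circuit accepting $(y,y')$ exactly when $1<y\le y'$ and $yy'=A$. Use one spin for each input bit and each gate.

For a gate $z={\rm NAND}(x,x')$, use the standard penalty $xx'+(3-2x-2x')(1-z)$. It is a nonnegative integer and vanishes exactly when the gate is correct. Add a unit penalty for rejection, and multiply the sum by twice the number of spins. Finally, add a separate pair with energy $\lambda(2z_1+2z_2-5z_1z_2)$.

The resulting $E_0$ has Gibbs weight $1-e^{-\Omega(\lambda)}$ on one configuration, which contains the factors and has $z_1=z_2=1$. Shor's algorithm produces it with probability at least $0.99$. Theorem 2 with $\epsilon=0.01$ gives the quantum mixing bound.

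By Sec. IV B, a sample from $\pi$ contains the factors with probability $1-o(1)$. A classical sampler within total variation $1/4$ would therefore factor $A$ with probability at least $1/2$.

For Glauber dynamics, start with $z_1=z_2=0$ and the hidden spins distributed according to $\Omega$. Until this pair or a non-battery hidden spin flips, the battery follows its free stationary process. By Hoeffding's inequality, that process has $|\hat m|>\nu$ with probability at most $2e^{-M\nu^2/2}\le2e^{-K}$ at each time.

The probability of any such flip by time $t$ is thus at most $Ct(e^{-2\lambda}+Ne^{-K})$. Here $K\ge\lambda$ and $N=K^{O(1)}$. The pair stays at $00$ for time $e^{\Omega(\lambda)}$, although in equilibrium it equals $11$ with probability $1-o(1)$. ∎
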